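\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal rates of linear convergence of relaxed projection methods for many subspaces: the minimal lifting for acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two subspaces with regularity constant $\lambda$, over-relaxation lowers the number of projections needed per digit of accuracy from order $\lambda^{-1}$ to order $\lambda^{-1/2}$. The iteration remains nonexpansive and stores a single vector. We determine how many vectors must be stored to obtain this acceleration for $m\geq3$ subspaces of a Hilbert space. One vector is never enough. A method that repeats a cycle of bounded length needs exactly $m-1$ vectors, so the averaged alternating modified reflections method in the reduced product space has minimal lifting. If long cycles are allowed, two vectors suffice for every $m$: we construct a product of reflections and projections that needs $O(\lambda^{-1/2-\varepsilon})$ steps per digit, for any $\varepsilon>0$. More generally, we find the order of the optimal rate for every number of stored vectors and every cycle length between $m$ and $\lambda^{-1/2}$, with a loss of $\lambda^{\varepsilon}$ in one of the three regimes that arise.
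\end{abstract}

\section{Introduction}

The averaged alternating modified reflections (AAMR) method of Arag\'on Artacho and Campoy~\cite{AC18} computes the projection onto an intersection from the projections onto the individual sets. Here the sets are closed subspaces $U_1,\ldots,U_m$ of a real Hilbert space $\Hi$, and for a given $z\in\Hi$ the problem is
\begin{equation}\label{eq:problem}
\text{find } P_M(z),\quad\text{where } M:=U_1\cap\cdots\cap U_m.
\end{equation}
Its conditioning is measured by a constant $\lambda>0$ such that
\begin{equation}\label{eq:reg}
\sum_{i=1}^m d(x,U_i)^2\geq\lambda\, d(x,M)^2\quad\text{for all }x\in\Hi.
\end{equation}
For two subspaces with Friedrichs angle $\theta_F$ one can take $\lambda=1-\cos\theta_F$.

The case $m=2$ is well understood. Alternating projections and the Douglas--Rachford method have rates $1-\Theta(\lambda)$, see~\cite{BCNPW}. With optimal parameters, AAMR~\cite{AC19} and generalized alternating projections (GAP)~\cite{FG17,FG21} have the rate
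\[
\frac{1-\sin\theta_F}{1+\sin\theta_F}=1-\Theta(\sqrt\lambda),
\]
and their shadow sequences coincide~\cite[Theorem~4.1]{AC19}. This is the speed-up that Young~\cite{Young} found for successive over-relaxation. Recent work on two subspaces or two blocks includes~\cite{Bello,LWZ,PY,ZC}. Unlike Chebyshev or momentum acceleration, GAP is a composition of nonexpansive maps, so no error is ever amplified, and the same iteration converges for arbitrary intersecting closed convex sets.

For $m\geq3$, the standard worst-case guarantees for cyclic, simultaneous and randomized projections are of order $1-\lambda$, see~\cite{OZ,RZ,SV}. The faster rate can be recovered by rewriting~\eqref{eq:problem} as a problem with two subspaces, either in Pierra's product space $\Hi^m$~\cite{Pierra} or in Campoy's reduced product space $\Hi^{m-1}$~\cite{Campoy}. The number of copies of $\Hi$ is called the \emph{lifting}. Ryu~\cite{Ryu} and Malitsky and Tam~\cite{MT} proved that a frugal resolvent splitting for $m$ general monotone operators needs lifting $m-1$ in order to converge at all. Their bound does not apply to~\eqref{eq:problem}, which cyclic projections solve with one copy.

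The goal of this work is to find the lifting needed to converge \emph{fast}. Consider methods that store $d$ vectors and repeat a cycle of at most $D$ relaxed projections. Theorem~\ref{th:main} shows that, for $m\leq D\leq\lambda^{-1/2}$, the optimal rate per cycle is
\[
1-\Theta(D\lambda)\ \text{ if } d=1,\qquad 1-D^2\lambda^{1+o(1)}\ \text{ if } 2\leq d\leq m-2,\qquad 1-\Theta(D\sqrt\lambda)\ \text{ if } d\geq m-1.
\]
The main part is the construction for $d=2$. As far as we know, neither this construction nor the necessity of $m-1$ copies for short cycles has appeared before.

Several tools come from other areas. The example for $d=1$ realizes Haagerup's positive definite function~\cite{Haagerup}, in the manner of Pytlik and Szwarc~\cite{PS}. The construction for $d=2$ uses Suzuki's product formulas~\cite{Suzuki}. It also borrows from quantum computing the idea of transforming singular values by products of unitary operators~\cite{GSLW}. In that field the square-root speed-up is known as spectral gap amplification~\cite{SB}, and it is obtained with an auxiliary register that plays the role of the product space.

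Section~\ref{sec:prelim} contains the definitions and some known facts. The main theorem is proved in Section~\ref{sec:rate}. We relate it to existing methods in Section~\ref{sec:comparison}, and we list open questions in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $m\geq3$ is fixed. A \emph{family} is a tuple $\U=(U_1,\ldots,U_m)$ of closed subspaces of some real Hilbert space $\Hi$. It is \emph{$\lambda$-regular} if~\eqref{eq:reg} holds. We write $P_i$ for the projector onto $U_i$, and set $Q_i:=I-P_i$ and $R_i:=I-2Q_i$. We identify $\Hi^d$ with $\R^d\otimes\Hi$ and let $\iota x:=(x,0,\ldots,0)$, so that $\iota^*$ returns the first component.

\subsection{Relaxed projection schemes}

\begin{definition}
A \emph{word} on $d$ copies is a finite product of factors of the two types
\begin{align}
&I-\omega\,uu^T\otimes Q_i, &&\omega\in[0,2],\quad u\in\R^d,\quad \|u\|=1,\label{eq:factor}\\
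&G\otimes I, &&G\in\R^{d\times d},\quad \|G\|\leq1.\label{eq:mix}
\end{align}
Its \emph{length} is the number of factors of type~\eqref{eq:factor}. The indices and the coefficients do not depend on the family. A \emph{scheme} is a word $W$ such that, for every family,
\begin{equation}\label{eq:consistent}
W\iota x=\iota x\quad\text{for all }x\in M.
\end{equation}
\end{definition}

The factor~\eqref{eq:factor} is the relaxed projector onto $\{(x_1,\ldots,x_d):\sum_l u_lx_l\in U_i\}$, and it costs one evaluation of $P_i$. The factor~\eqref{eq:mix} only mixes the stored vectors. Two of our lower bounds hold for a larger class. A \emph{polynomial scheme of degree $D$} is a $d\times d$ matrix of real noncommutative polynomials in $Q_1,\ldots,Q_m$, of degree at most $D$, that satisfies~\eqref{eq:consistent}. It is \emph{nonexpansive} if its norm is at most one for every family. Every scheme of length at most $D$ is a nonexpansive polynomial scheme of degree $D$.

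\begin{definition}
The \emph{rate} of $W$ on $\U$ and the \emph{optimal rate} are
\[
\gamma(W,\U):=\limsup_{k\to\infty}\|\iota^*W^k\iota-P_M\|^{1/k},\qquad \Gamma_d(D,\lambda):=\inf_W\,\sup_{\U}\,\gamma(W,\U),
\]
where $W$ ranges over the schemes on $d$ copies of length at most $D$, and $\U$ over the $\lambda$-regular families.
\end{definition}

Since copies can be left unused, $\Gamma_d$ is nonincreasing in $d$.

\begin{fact}\label{fact:cyclic}
If $\U$ is $\lambda$-regular with $\lambda\leq1$, then $\|P_m\cdots P_1-P_M\|\leq1-\lambda/(2m^2)$.
\end{fact}
\begin{proof}
Let $x_0\in M^\perp$ and $x_j:=P_jx_{j-1}$. Then
\[
\|Q_jx_0\|^2\leq\|x_0-x_j\|^2\leq m\sum_{l=1}^m\|x_l-x_{l-1}\|^2=m\left(\|x_0\|^2-\|x_m\|^2\right).
\]
Summing over $j$ gives $\|x_m\|^2\leq(1-\lambda/m^2)\|x_0\|^2$.
\end{proof}

\begin{fact}\label{fact:gap}
Let $U,V$ be closed subspaces with $\sin\theta_F\geq s$, where $s\in\,]0,1[$, and let $\omega:=2/(1+s)$. Then $T:=(I-\omega P_{V^\perp})(I-\omega P_{U^\perp})$ satisfies
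\[
\|T^k-P_{U\cap V}\|\leq(k+1)\left(\frac{1-s}{1+s}\right)^{k-1}\quad\text{for all }k\geq1.
\]
\end{fact}
\begin{proof}
See~\cite[Theorem~2 and Remark~3]{FG21} for the rate in finite dimension. In general, we use Halmos's decomposition~\cite{Halmos}. On $(U\cap V)^\perp$, the operator $T$ splits into the scalars $1-\omega$ and $(1-\omega)^2$ and a direct integral of nonexpansive $2\times2$ matrices. These matrices have determinant $(\omega-1)^2$ and trace $\omega^2\cos^2\theta-2(\omega-1)$, with $\theta\in[\theta_F,\frac\pi2]$. As $\omega^2(1-s^2)=4(\omega-1)$, their eigenvalues have modulus $\omega-1=\frac{1-s}{1+s}$. The bound follows from their Schur form.
\end{proof}

\subsection{Exponentials of skew-adjoint operators}

Let $A$ be a bounded operator with polar decomposition $A=J|A|$. For an odd continuous function $g$ we write $g[A]:=J\,g(|A|)$. Note that $g[A^*]=g[A]^*$. We shall use the skew-adjoint operator $E(A)$ and its exponential,
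\begin{equation}\label{eq:exp}
E(A):=\begin{pmatrix}0&-A^*\\A&0\end{pmatrix},\qquad
e^{tE(A)}=\begin{pmatrix}\cos(t|A|)&-\sin[tA]^*\\ \sin[tA]&\cos(t|A^*|)\end{pmatrix}.
\end{equation}

\begin{fact}\label{fact:suzuki}
For each $k\geq1$ there are real numbers $\tau_1,\ldots,\tau_q$ and $C_k$, depending only on $k$, with the following property. If $X_1,\ldots,X_L$ are bounded and skew-adjoint, and $S(t):=e^{tX_1/2}\cdots e^{tX_L/2}e^{tX_L/2}\cdots e^{tX_1/2}$, then
\[
\Big\|S(\tau_1t)\cdots S(\tau_qt)-e^{t\sum_lX_l}\Big\|\leq C_k\Big(|t|\sum_l\|X_l\|\Big)^{k+1}\quad\text{for all }t\in\R.
\]
\end{fact}
\begin{proof}
By~\cite{Suzuki}, the $\tau_j$ can be chosen so that both operators have the same Taylor polynomial of degree $k$. All the exponentials are orthogonal, so the derivatives of order $k+1$ are bounded by a multiple of $(\sum_l\|X_l\|)^{k+1}$. See also~\cite{Childs}.
\end{proof}

\section{Convergence rate analysis}\label{sec:rate}

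Our main result is the following.

\begin{theorem}\label{th:main}
Let $\varepsilon\in\,]0,1[$. There are constants $c,C>0$ depending only on $m$, and $c_\varepsilon>0$ depending only on $m$ and $\varepsilon$, such that the following holds for all $\lambda\in\,]0,\frac1{12}]$ and all integers $D$ with $m\leq D\leq\lambda^{-1/2}$.
\begin{itemize}
\item[(i)] If $d=1$, then $cD\lambda\leq1-\Gamma_d(D,\lambda)\leq CD\lambda$.
\item[(ii)] If $2\leq d\leq m-2$, then $c_\varepsilon D^2\lambda^{1+\varepsilon}\leq1-\Gamma_d(D,\lambda)\leq CD^2\lambda$.
\item[(iii)] If $d\geq m-1$, then $cD\sqrt\lambda\leq1-\Gamma_d(D,\lambda)\leq CD\sqrt\lambda$.
\end{itemize}
\end{theorem}

We first bound the rates from below, and then construct the scheme on two copies.

\subsection{Lower bounds on the rate}

\begin{proposition}\label{prop:one}
Let $\lambda\in\,]0,\frac1{12}]$. There are a $\lambda$-regular family with $M=\{0\}$ and a unit vector $z$ such that $\|Tz\|\geq(1-4\lambda)^N$ for every $N$ and every convex combination $T$ of products of at most $N$ of the reflectors $R_i$.
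\end{proposition}
\begin{proof}
Let $r:=1-4\lambda\geq\frac23$. Let $\mathcal T$ be the set of finite strings in $1,\ldots,m$ with no two consecutive letters equal, including the empty string $o$. Let $(\delta_g)$ be the standard basis of $\Hi:=\ell^2(\mathcal T)$. Define
\[
R_i\delta_o:=r\delta_o+\sqrt{1-r^2}\,\delta_i,\qquad R_i\delta_i:=\sqrt{1-r^2}\,\delta_o-r\delta_i,
\]
and let $R_i$ exchange $\delta_g$ and $\delta_{ig}$ for every nonempty $g$ that does not begin with $i$. Then $R_i$ is a self-adjoint involution, so it is the reflector of a closed subspace $U_i$.

The matrix $S:=\sum_iR_i$ is symmetric and nonnegative off the diagonal. Put $\Lambda:=(m-1)r+1/r$ and
\[
h(o):=\frac{mr}{\sqrt{1-r^2}},\qquad h(g):=\big((m-1)r\big)^{1-|g|}\quad\text{for } g\neq o,
\]
where $|g|$ is the length of $g$. Checking the cases $|g|=0$, $|g|=1$ and $|g|\geq2$ gives $Sh=\Lambda h$ entrywise. The inequality $2x_gx_{g'}\leq\frac{h(g')}{h(g)}x_g^2+\frac{h(g)}{h(g')}x_{g'}^2$ then yields $S\leq\Lambda I$. Hence
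\[
\sum_iQ_i=\frac{mI-S}{2}\geq\frac{1-r}{2}\Big(m-1-\frac1r\Big)I\geq\lambda I.
\]

Take $z:=\delta_o$. If $i_1\cdots i_k\in\mathcal T$, induction on $k$ shows that $R_{i_1}\cdots R_{i_k}z$ equals $r^kz$ plus a combination of vectors $\delta_g$ with $g$ beginning with $i_1$. Every product of at most $N$ reflectors reduces to one of this form with $k\leq N$. Therefore $\langle Tz,z\rangle\geq r^N$.
\end{proof}

\begin{remark}
Since $I-\omega Q_i=(1-\frac\omega2)I+\frac\omega2R_i$, the proposition covers every order of projections and all parameters in $[0,2]$, even if they are chosen adaptively. For a given $N\geq1$, a finite-dimensional space suffices. Keep only the strings of length at most $N$, and set $R_i\delta_g:=-\delta_g$ whenever $ig$ has been removed. Then $Sh\leq\Lambda h$, and the proof is unchanged.
\end{remark}

The other lower bounds use nearly parallel hyperplanes. Write $\R^m=\R f\oplus\mathcal E$, where $f$ is a unit vector and $\mathcal E:=f^\perp$. Let $a_1,\ldots,a_m\in\mathcal E$ be the unit vertices of a regular simplex, so that $\sum_ia_i=0$ and $\sum_ia_ia_i^T=\frac m{m-1}P_{\mathcal E}$. Let $\U(\theta)$ be the family of hyperplanes with normals $f\cos\theta+a_i\sin\theta$. Then
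\[
\sum_iQ_i(\theta)=m\cos^2\theta\,ff^T+\frac m{m-1}\sin^2\theta\,P_{\mathcal E}.
\]
Thus $\U(\theta)$ is $\lambda$-regular with $M=\{0\}$ when $\lambda\leq\sin^2\theta\leq\frac12$, while the intersection of $\U(0)$ is $\mathcal E$. The value $W(\theta)$ of a polynomial scheme of degree $D$ on $\U(\theta)$ is a trigonometric polynomial of degree at most $D$ in $2\theta$.

\begin{proposition}\label{prop:few}
Let $\lambda\in\,]0,\frac12[$ and let $W$ be a polynomial scheme of degree $D$ on $d$ copies.
\begin{itemize}
\item[(i)] If $W$ is nonexpansive and $d\leq m-2$, then $\gamma(W,\U)\geq1-6mdD^2\lambda$ for the $\lambda$-regular family $\U=\U(\arcsin\sqrt\lambda)$.
\item[(ii)] For any $d$, there is a $\lambda$-regular family $\U$ with $\gamma(W,\U)\geq1-3D\sqrt\lambda$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We have $Q_i(0)=ff^T$ and $Q_i'(0)=fa_i^T+a_if^T$. For $e\in\mathcal E$, the derivative of $Q_{i_1}(\theta)\cdots Q_{i_k}(\theta)e$ at $\theta=0$ is therefore $\langle a_{i_k},e\rangle f$. So $e\mapsto W'(0)\iota e$ is a linear map from $\mathcal E$ to $(\R f)^d$. Since $d<m-1=\dim\mathcal E$, it vanishes at some unit vector $e$.

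Let $\xi:=\iota e$. By~\eqref{eq:consistent}, $W(0)\xi=\xi$. Since $\|W(\theta)\|\leq1$ for all $\theta$, Bernstein's inequality gives $\|W''(\theta)\|\leq4D^2$. From now on let $\theta:=\arcsin\sqrt\lambda\leq\frac\pi4$ and write $W$ for $W(\theta)$. By Taylor's formula,
\begin{equation}\label{eq:slow}
\|W\xi-\xi\|\leq2D^2\theta^2\leq3D^2\lambda.
\end{equation}

It remains to turn this approximate fixed point into a bound on the rate (compare~\cite{DS}). We may assume that $\gamma:=\gamma(W,\U)<1$. The sequence $\langle W^k\xi,\xi\rangle$ satisfies a linear recurrence of order at most $md$. The roots $\mu_j$ of its minimal polynomial, listed with multiplicity, satisfy $|\mu_j|\leq\gamma$. Let
\[
\varphi(\zeta):=\prod_j\frac{\zeta-\mu_j}{1-\overline{\mu_j}\zeta},\qquad\psi(\zeta):=\frac{\varphi(\zeta)-\varphi(1)}{\zeta-1}.
\]
The function $\varphi$ is the minimal polynomial times an absolutely convergent power series, so $\langle\varphi(W)\xi,\xi\rangle=0$. On the closed unit disc we have $|\varphi'|\leq2md/(1-\gamma)$, and hence the same bound holds for $|\psi|$. Von Neumann's inequality and~\eqref{eq:slow} give
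\[
1=|\varphi(1)|=|\langle\psi(W)(W\xi-\xi),\xi\rangle|\leq\frac{6mdD^2\lambda}{1-\gamma}.
\]

(ii) This is the classical Chebyshev argument. Fix a unit vector $e\in\mathcal E$. The symmetry $f\mapsto-f$ shows that $\langle W(\theta)^k\iota e,\iota e\rangle$ is even in $\theta$. It is thus a polynomial of degree at most $kD$ in $t=\sin^2\theta$, equal to one at $t=0$. Its maximum modulus on $[\lambda,\frac12]$ is at least $\big(\frac{1-\sqrt{2\lambda}}{1+\sqrt{2\lambda}}\big)^{kD}$. Let $\U$ be the direct sum of the families $\U(\theta)$ over a countable dense set of values $t\in[\lambda,\frac12]$. Then $\gamma(W,\U)\geq\big(\frac{1-\sqrt{2\lambda}}{1+\sqrt{2\lambda}}\big)^{D}\geq1-3D\sqrt\lambda$.
\end{proof}

\subsection{Acceleration with two copies}

\begin{theorem}\label{th:two}
For each $\varepsilon\in\,]0,1[$ there is $c_\varepsilon>0$, depending only on $m$ and $\varepsilon$, with the following property. Whenever $m\leq D\leq\lambda^{-1/2}$, there is a scheme $W$ on two copies, of length at most $D$, such that
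\[
\|W-\iota P_M\iota^*\|\leq1-c_\varepsilon D^2\lambda^{1+\varepsilon}\quad\text{for every $\lambda$-regular family.}
\]
\end{theorem}

The proof replaces the family by a better conditioned one with the same intersection, and then repeats this step. Given a large parameter $b\geq2$, set $B_0:=F_0:=I$ and define, for $j=1,\ldots,m$,
\begin{equation}\label{eq:step}
U_j':=F_{j-1}^{-1}(U_j),\qquad B_j:=P_j'F_{j-1},\qquad F_j:=\frac{I+b^2B_j^*B_j}{1+b^2},
\end{equation}
where $P_j'$ is the projector onto $U_j'$. By induction, $\|B_j\|\leq1$ and $(1+b^2)^{-1}I\leq F_j\leq I$, so the definition makes sense.

We shall see that this step multiplies $\lambda$ by about $b^4$. Reflecting in $U_j'$ takes about $b^2$ reflections in the subspaces $U_j,U_1',\ldots,U_{j-1}'$. A single step therefore costs about $b^{2m}$, which is too much. However, $U_j'$ does not depend on any subspace of larger index. For this reason $n$ steps cost only about $b^{2(n+m)}$, while they multiply $\lambda$ by about $b^{4n}$.

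\begin{lemma}\label{lem:gain}
There is $c_0\in\,]0,1]$, depending only on $m$, such that if $\U$ is $\lambda$-regular, then $(U_1',\ldots,U_m')$ has intersection $M$ and is $c_0\min\{1,b^4\lambda\}$-regular.
\end{lemma}
\begin{proof}
By induction, each $F_j$ fixes the points of $M$, and $M\subset U_j'$. Let $\rho(v):=\max_jd(v,U_j')$. This is a seminorm with $\rho(v)\leq\|v\|$. We claim that there are constants $K_j$, depending only on $j$, such that for all $v\in\Hi$,
\begin{equation}\label{eq:claim}
\|v-F_jv\|\leq K_j\rho(v)\quad\text{and}\quad\|Q_lF_jv\|\leq K_jb^{-2}\rho(v)\quad\text{for }l\leq j.
\end{equation}
This holds for $j=0$ with $K_0=0$. Assume it for $j-1$ with constant $K$. Let $w:=P_j'F_{j-1}v$ and $y:=F_{j-1}w=B_j^*B_jv$. Then
\[
\|v-w\|\leq(1+K)\rho(v),\qquad\rho(w)\leq(2+K)\rho(v),\qquad\|v-y\|\leq(1+2K)\rho(v).
\]
Since $w\in U_j'$, we have $Q_jy=0$. For $l<j$, the induction hypothesis applied to $w$ gives $\|Q_ly\|\leq K(2+K)b^{-2}\rho(v)$. As $F_jv=y+(v-y)/(1+b^2)$, the claim follows with $K_j:=K^2+4K+1$.

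Applying~\eqref{eq:reg} to $F_mv$ and using~\eqref{eq:claim}, we get
\[
d(v,M)\leq\|v-F_mv\|+d(F_mv,M)\leq K_m\big(1+\sqrt m\,b^{-2}\lambda^{-1/2}\big)\rho(v),
\]
which proves both assertions.
\end{proof}

We now show how to approximate the new reflectors by words on two copies. From here on, operators are functions of $b$ and of the original family $\U$, and ``bounded'' means bounded uniformly in both. A word is \emph{orthogonal} if $\omega=2$ in all its factors~\eqref{eq:factor} and $G$ is orthogonal in all its factors~\eqref{eq:mix}. Its inverse is then an orthogonal word of the same length.

\begin{definition}
Let $a\geq0$. An orthogonal operator $V$ on $\Hi^2$ has \emph{order} $a$ if for all $p,\eta>0$ there is a constant $C$ with the following property: for every $b\geq2$ there is an orthogonal word $W$ of length at most $Cb^{a+\eta}$ such that $\|V-W\|\leq Cb^{-p}$ for all families. A bounded skew-adjoint operator $X$ is a \emph{generator of order} $a$ if $e^{tX}$ has order $a$ for each $t\in[-1,1]$, with constants independent of $t$.
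\end{definition}

Order $a$ implies every larger order. Errors add up in products of orthogonal operators, so order $a$ is preserved by inverses and by products with a bounded number of factors.

\begin{lemma}\label{lem:sums}
Let $X$ be a generator of order $a$, and let $V,V_1,\ldots,V_L$ have order $a$, with $L$ fixed. The real coefficients $c_n$ below may depend on $b$, but not on the family.
\begin{itemize}
\item[(i)] If $c_1,\ldots,c_L$ are bounded, then $\sum_nc_nV_n^{-1}XV_n$ is a generator of order $a$.
\item[(ii)] Suppose that $|c_n|\leq C/|n|$ and $|c_n|\leq C_k(b/|n|)^k$ for all integers $n\neq0$ and $k\geq1$. If $X':=\sum_{n\neq0}c_nV^{-n}XV^n$ is bounded, then it is a generator of order $a+1$.
\end{itemize}
\end{lemma}
\begin{proof}
We prove (ii) first. Fix $p,\eta>0$ and $t\in[-1,1]$, and let $N:=\lceil b^{1+\eta}\rceil$. Dropping the terms with $|n|>N$ changes $X'$, and hence $e^{tX'}$, by $O(b^kN^{1-k})$. This is $O(b^{-p})$ for large $k$. The norms of the remaining terms add up to $O(\log b)$.

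Split $t$ into $r:=\lceil b^\eta\rceil$ equal parts and apply Fact~\ref{fact:suzuki} to each part, with the terms listed by increasing $n$. The total error is $O(r^{-k}(\log b)^{k+1})$, which is again $O(b^{-p})$ for large $k$. The resulting product consists of $O(r)$ sweeps of the form $\prod_nV^{-n}e^{s_nX}V^n$, where $n$ is monotone and the $s_n$ are bounded. Adjacent powers of $V$ cancel, so each sweep is a product of $O(N)$ factors $V^{\pm1}$ and $e^{sX}$ with $|s|\leq1$.

Altogether there are $O(b^{1+2\eta})$ factors. Replace each by a word of length $O(b^{a+\eta})$ with error $O(b^{-p-1-2\eta})$. This gives a word of length $O(b^{a+1+3\eta})$ with error $O(b^{-p})$. Since $\eta$ is arbitrary, (ii) follows.

The proof of (i) is the same. No truncation is needed, and each sweep has $O(1)$ factors.
\end{proof}

We apply part (ii) to the Fourier coefficients of the two functions
\[
g_1(\sigma):=\frac{b\sigma}{1+b^2\sigma^2},\qquad g_2(\sigma):=\arctan(b\sigma).
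\]

\begin{lemma}\label{lem:transform}
Let $P$ be an orthogonal projector, and let $A,Y$ have norm at most one, with $AP=0$ and $YP=Y$. Suppose that $E(A)$ and $E(Y)$ are generators of order $a$. If $g\in\{g_1,g_2\}$ and $Z:=g[A]^*Y$, then $\diag(Z-Z^*,0)$ is a generator of order $a+1$.
\end{lemma}
\begin{proof}
Multiply $g$ by a fixed smooth even function that equals one on $[-1,1]$ and is supported in $]-\pi,\pi[$. The product has total variation $O(1)$, and its $k$th derivative is $O(b^k)$. Its Fourier series therefore gives $g(\sigma)=\sum_{n\geq1}c_n\sin(n\sigma)$ on $[-1,1]$, with coefficients that satisfy the bounds in Lemma~\ref{lem:sums}(ii).

Let $V:=e^{E(A)}$ and $\mathbf Y(x,y):=(0,Yx)$, so that $E(Y)=\mathbf Y-\mathbf Y^*$. From $YA^*=YPA^*=0$ we get $\mathbf YE(A)=0$, and thus $\mathbf YV^n=\mathbf Y$. By~\eqref{eq:exp},
\[
V^{-n}\mathbf YV^n(x,y)=\big(\sin[nA]^*Yx,\ \cos(n|A^*|)Yx\big).
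\]
The first component is odd in $n$ and the second is even. Consequently,
\[
\sum_{n\geq1}\frac{c_n}{2}\left(V^{-n}E(Y)V^n-V^nE(Y)V^{-n}\right)=\diag(Z-Z^*,0).
\]
Since $\|Z\|\leq\frac\pi2$, Lemma~\ref{lem:sums}(ii) applies.
\end{proof}

We say that a subspace $U$ has \emph{order $a$ over $U_j$} if $U=O(U_j)$ for an orthogonal operator $O$ on $\Hi$ such that $\diag(O,I)$ has order $a$. We omit ``over $U_j$'' when the index does not matter. In this case $\diag(2P_U-I,I)$ has order $a$ too, because it is the conjugate of the word $\diag(R_j,I)$ by $\diag(O,I)$.

\begin{lemma}\label{lem:step}
Let $U$ have order $a$ over $U_j$. Let $B$ be a polynomial, with bounded degree and coefficients, in the projectors onto a fixed number of subspaces of order $a$. Suppose that the coefficients do not depend on the family and that $\|B\|\leq1$. Then $U':=(I+b^2B^*B)^{-1}(U)$ has order $a+2$ over $U_j$.
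\end{lemma}
\begin{proof}
Let $P:=P_U$, $Q:=I-P$, $A:=BQ$ and $Y:=BP$. The operator $E(I)$ is a generator of order $0$, since $e^{tE(I)}$ is a factor of type~\eqref{eq:mix}. For every orthogonal $O$,
\[
E(O)=\diag(O,I)^{-1}E(I)\diag(O,I).
\]
Both $A$ and $Y$ are linear combinations, with bounded coefficients, of a bounded number of products of reflectors of subspaces of order $a$. By Lemma~\ref{lem:sums}(i), $E(A)$ and $E(Y)$ are generators of order $a$.

Let $x\in U$ and $y\in U^\perp$. Then $x+y\in U'$ if and only if $Q(I+b^2B^*B)(x+y)=0$, that is, $(I+b^2A^*A)y=-b^2A^*Yx$. Hence
\[
U'=\{x-bZx:x\in U\},\quad\text{where } Z:=b(I+b^2A^*A)^{-1}A^*Y=g_1[A]^*Y.
\]
Note that $Z=QZP$ and $\|Z\|\leq\frac12$. By Lemma~\ref{lem:transform}, $\diag(Z-Z^*,0)$ is a generator of order $a+1$.

The involution $\Sigma(x,y):=(Px+Qy,Py+Qx)$ is the conjugate of $\diag(2P-I,I)$ by a constant rotation, so it has order $a$. It satisfies $\Sigma\diag(Z-Z^*,0)\Sigma=E(Z)$. Exchanging the two copies turns $E(Z)$ into $-E(Z^*)$. Thus $E(Z^*)$ is a generator of order $a+1$.

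We apply Lemma~\ref{lem:transform} again, with $Z^*$ in place of $A$, with $P$ in place of $Y$, and with $g=g_2$. Setting $\Theta:=g_2[Z]$, we find that $\diag(\Theta-\Theta^*,0)$ is a generator of order $a+2$. So $\diag(O',I)$ has order $a+2$, where $O':=e^{\Theta^*-\Theta}$. Formula~\eqref{eq:exp}, in the decomposition $\Hi=U\oplus U^\perp$, gives
\[
O'x=\cos(|\Theta|)x-\sin[\Theta]x=(I-bZ)(I+b^2Z^*Z)^{-1/2}x\quad\text{for }x\in U.
\]
Since $(I+b^2Z^*Z)^{-1/2}$ maps $U$ onto itself, $O'(U)=U'$. Composing $O'$ with the operator that maps $U_j$ onto $U$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Let $(U_1^{(n)},\ldots,U_m^{(n)})$ be the family obtained by applying~\eqref{eq:step} $n$ times. We claim that $U_j^{(n)}$ has order $2(n+j)$ over $U_j$. This is clear for $n=0$. We continue by induction on $n$ and, for each $n$, on $j$. The subspace $U_j^{(n+1)}$ is obtained from $U_j^{(n)}$ as in Lemma~\ref{lem:step}, where $B=B_{j-1}$ is a polynomial in the projectors onto the subspaces $U_l^{(n+1)}$ with $l<j$. These subspaces and $U_j^{(n)}$ all have order $2(n+j)$. So $U_j^{(n+1)}$ has order $2(n+j)+2$, as claimed.

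Fix $n$ so large that $4n/\nu\geq2-\varepsilon$, where $\nu:=2(n+m)+1$, and let $p:=2\nu/\varepsilon$. The constants below depend only on $m$ and $\varepsilon$. Write $U_j^{(n)}=O_j(U_j)$, and approximate $\diag(O_j,I)$ by an orthogonal word $W_j$ of length $O(b^\nu)$ with error $O(b^{-p})$. Define
\[
W:=\diag(I,0)\,\big(W_m\diag(P_m,I)W_m^{-1}\big)\cdots\big(W_1\diag(P_1,I)W_1^{-1}\big).
\]
This word has length at most $C_1b^\nu$, with $C_1\geq1$. The subspace $M\times M$ reduces all its factors, and $W$ acts on it as $\diag(I,0)$. In particular, $W$ is a scheme. Moreover, $W$ is within $C_2b^{-p}$ of $\diag(P_m^{(n)}\cdots P_1^{(n)},0)$, where $P_j^{(n)}$ is the projector onto $U_j^{(n)}$. By Lemma~\ref{lem:gain}, applied $n$ times, and Fact~\ref{fact:cyclic}, every $\lambda$-regular family satisfies
\begin{equation}\label{eq:final}
\|W-\iota P_M\iota^*\|\leq1-\frac{c_0^n}{2m^2}\min\{1,b^{4n}\lambda\}+C_2b^{-p}.
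\end{equation}
Let $D_0\geq2^\nu C_1$ be a constant to be chosen. We distinguish two cases.

Case 1: $D>\max\{D_0,\lambda^{-\varepsilon/2}\}$. Take $b:=(D/C_1)^{1/\nu}\geq2$, so that $W$ has length at most $D$. Then
\[
C_1^{-2}D^{2-\varepsilon}\lambda\leq b^{4n}\lambda\leq D^2\lambda\leq1\quad\text{and}\quad b^{-p}=(C_1/D)^{2/\varepsilon}\leq C_1^{2/\varepsilon}\lambda.
\]
If $D_0$ is large enough, the right-hand side of~\eqref{eq:final} is at most $1-c_\varepsilon D^{2-\varepsilon}\lambda$ for some $c_\varepsilon>0$. The result follows because $D^{-\varepsilon}\geq\lambda^\varepsilon$.

Case 2: $D\leq\max\{D_0,\lambda^{-\varepsilon/2}\}$. Then $D^2\lambda^{1+\varepsilon}\leq D_0^2\lambda$. By Fact~\ref{fact:cyclic}, the scheme $\diag(P_m\cdots P_1,0)$ satisfies the required bound, after reducing $c_\varepsilon$ if necessary.
\end{proof}

\begin{remark}
The constant orthogonal factors of $W_j$ can be moved past its other factors by rotating the vectors $u$, and they then cancel with those of $W_j^{-1}$. Thus $W$ is a product of reflectors and projectors of subspaces of $\Hi^2$ that contain $\iota M$. The distance to the solution $\iota P_M(z)$ never increases, not even within a cycle.
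\end{remark}

\subsection{The optimal rates}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) When $d=1$, the factors~\eqref{eq:mix} are scalars, and~\eqref{eq:consistent} forces their product to be one. So $W^k$ is a convex combination of products of at most $kD$ reflectors, and Proposition~\ref{prop:one} gives $\Gamma_1\geq(1-4\lambda)^D\geq1-4D\lambda$. Conversely, Fact~\ref{fact:cyclic} gives $\Gamma_1\leq(1-\lambda/(2m^2))^{\lfloor D/m\rfloor}\leq1-cD\lambda$, since $D\lambda\leq1$.

(ii) Combine Proposition~\ref{prop:few}(i) with Theorem~\ref{th:two}.

(iii) The lower bound on $\Gamma_d$ is Proposition~\ref{prop:few}(ii). For the upper bound we may take $d=m-1$. Let $v:=d^{-1/2}(1,\ldots,1)\in\R^d$. After a constant rotation of the copies, we may assume that $\iota x=v\otimes x$. As in~\cite{Campoy}, consider
\[
\mathbf U:=v\otimes U_m,\qquad\mathbf V:=U_1\times\cdots\times U_{m-1},\qquad\mathbf U\cap\mathbf V=v\otimes M.
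\]
For $x\in U_m\cap M^\perp$ we have $\|P_{\mathbf V^\perp}(v\otimes x)\|^2=\frac1d\sum_i\|Q_ix\|^2\geq\frac\lambda d\|x\|^2$. The sine of the Friedrichs angle between $\mathbf U$ and $\mathbf V$ is therefore at least $s:=\sqrt{\lambda/d}$. Let $e_1,\ldots,e_d$ be the standard basis of $\R^d$. The operator of Fact~\ref{fact:gap} is
\begin{equation}\label{eq:lifted}
T=\Big(\prod_{i=1}^{d}(I-\omega e_ie_i^T\otimes Q_i)\Big)\,(I-\omega vv^T\otimes Q_m)\,\big((I-\omega(I-vv^T))\otimes I\big),
\end{equation}
which is a scheme of length $m$. Hence $\Gamma_d\leq\big(\frac{1-s}{1+s}\big)^{\lfloor D/m\rfloor}\leq1-cD\sqrt\lambda$, since $D\sqrt\lambda\leq1$.
\end{proof}

\begin{corollary}\label{cor:cost}
Let $\varepsilon\in\,]0,1[$, $\lambda\in\,]0,m^{-2}]$ and $\delta\in\,]0,\frac12]$. There is a scheme $W$ on two copies, of length $O(\lambda^{-1/2-\varepsilon}\log(1/\delta))$, such that
\[
\|W(z,0)-(P_M(z),0)\|\leq\delta\,\|z-P_M(z)\|
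\]
for every $\lambda$-regular family and every $z\in\Hi$. The implied constant depends only on $m$ and $\varepsilon$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:two} with $D=\lfloor\lambda^{-1/2}\rfloor$, for which $D^2\lambda\geq\frac14$, and repeat the resulting scheme $\lceil4c_\varepsilon^{-1}\lambda^{-\varepsilon}\log(1/\delta)\rceil$ times.
\end{proof}

\section{Comparison with other projection methods}\label{sec:comparison}

Table~\ref{tbl} lists the worst-case number of projections per digit of accuracy, for fixed $m\geq3$ and $\lambda\to0$. By Proposition~\ref{prop:one}, the second row applies to relaxed cyclic, simultaneous, random and greedy projections with parameters in $[0,2]$, and to the cyclic Douglas--Rachford method~\cite{BT}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method & Copies & Cycle length & Projections per digit\\
\hline
Cyclic projections & $1$ & $m$ & $\Theta(\lambda^{-1})$\\
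Any averaged reflections method & $1$ & arbitrary & $\Omega(\lambda^{-1})$\\
Any scheme & $\leq m-2$ & $D$ & $\Omega(D^{-1}\lambda^{-1})$\\
Scheme of Theorem~\ref{th:two} & $2$ & $\lambda^{-1/2}$ & $O(\lambda^{-1/2-\varepsilon})$\\
GAP or AAMR, reduced product space & $m-1$ & $m$ & $\Theta(\lambda^{-1/2})$\\
\hline
\end{tabular}
\caption{Worst-case cost of nonexpansive projection methods for $m$ subspaces}\label{tbl}
\end{table}

\subsection{Relationship with AAMR and minimal lifting}

The scheme~\eqref{eq:lifted} is GAP for the pair $(\mathbf U,\mathbf V)$. By~\cite[Theorem~4.1]{AC19}, whose proof is purely algebraic, its shadow sequence is that of AAMR with $\alpha=1$ and $\beta=1/(1+s)$, started at the origin. Proposition~\ref{prop:few}(i) shows that no nonexpansive polynomial scheme of bounded degree can reach this order of rate with fewer copies. This holds for any real coefficients and any amount of temporary storage within a cycle. The threshold $m-1$ is the same as in~\cite{MT,Ryu}, but the cause is different. Here $m$ nearly parallel hyperplanes have $m-1$ slow directions, and each stored vector can respond, to first order, to only one of them.

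\subsection{Relationship with momentum methods}

Polyak's heavy ball method~\cite{Polyak}, applied to $\sum_id(\cdot,U_i)^2$, is a polynomial scheme of degree one on two copies, and it has rate $1-\Theta(\sqrt\lambda)$. It is not nonexpansive. The next result shows that, for $m\geq4$, every method of this kind must amplify some errors by a large factor.

\begin{proposition}
Let $W$ be a polynomial scheme of degree $D$ on $d\leq m-2$ copies, with $\|W^j\|\leq K$ for all $j\geq0$ and all families. Let $\lambda\in\,]0,\frac12[$. If $\|\iota^*W^k\iota-P_M\|\leq\frac12$ for every $\lambda$-regular family, then $6kK^2D^2\lambda\geq1$.
\end{proposition}
\begin{proof}
The argument for~\eqref{eq:slow} now gives $\|W\xi-\xi\|\leq3KD^2\lambda$. Hence
\[
\tfrac12\leq\|W^k\xi-\xi\|\leq\sum_{j<k}\|W^j\|\,\|W\xi-\xi\|\leq3kK^2D^2\lambda.\qedhere
\]
\end{proof}

In particular, halving the error in $O(\lambda^{-1/2})$ cycles of bounded degree requires $K=\Omega(\lambda^{-1/4})$. In contrast, $K=1$ for the scheme~\eqref{eq:lifted} and for the scheme of Theorem~\ref{th:two}.

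\section{Conclusions}\label{sec:conclusions}

We have determined when the rate of AAMR and GAP for two subspaces extends to $m\geq3$ subspaces within the class of nonexpansive relaxed projection methods. It does not extend without lifting. With cycles of bounded length, it extends exactly when $m-1$ copies of the space are available. With long cycles, two copies give the same exponent for every $m$, up to an arbitrarily small loss.

The scheme on two copies is a theoretical construction. Its constants grow quickly with $m$ and $1/\varepsilon$, and we do not propose it for computation. We do not know whether the factor $\lambda^\varepsilon$ in Theorem~\ref{th:main}(ii) can be removed. Our lower bounds apply to convex sets, since these include subspaces, but the construction relies on linearity. Whether a bounded number of copies allows nonexpansive acceleration for $m$ arbitrary convex sets is left open.

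\end{document}
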